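# Minimum-Energy Broadcast and Multicast in Wireless Networks: A Short Proof of the Time Complexity of Successive Power Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive power adjustment (SPA) is a tree-improving heuristic of Yuan, Bauer and Haugland for minimum-energy broadcast and multicast. They showed that it runs in $O(N^3)$ time on $N$ nodes, because the best move of each of its two operations, enhanced sweep and successive shrink, can be found in $O(N^2)$ time once power levels are sorted. Their proof consists of a separate implementation and analysis for each operation. We derive both bounds from one identity for the power of a trial tree and one depth-first traversal, with no amortized analysis and no computation of induced power. The proof covers every destination set and all nonnegative link powers, including tied and asymmetric ones. Sorted power levels are needed only for enhanced sweep.

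*Key words:* Broadcast, Local search, Minimum energy, Multicast, Time complexity, Wireless networks

## 1 Introduction

A wireless node that transmits with enough power to reach one receiver also reaches all receivers that require less. The power of a multicast tree is therefore a sum of maxima, one for each transmitting node. Minimizing this sum is *NP*-hard [3], and much work has gone into heuristics that improve a given tree by local changes.

Wieselthier et al. [10] introduced one such operation, called sweep. Versions in which a node may raise its power were used by Kang and Poovendran [7] and Nguyen [8]. Das et al. [4] studied the opposite step of lowering the power of a node, and Guo and Yang [6] used one-link exchanges for multicast. Yuan, Bauer and Haugland [11] developed these ideas into enhanced sweep and successive shrink, and combined the two in algorithm SPA. Their later papers treat tree construction [2] and a different local search method for broadcast [1].

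The central complexity result of [11] has three parts (Propositions 3 and 5 and Corollary 7 there). Each part holds for broadcast and for multicast.

- Given sorted power levels, the best move of enhanced sweep can be found in $O(N^2)$ time.
- Given sorted power levels, the best move of successive shrink can be found in $O(N^2)$ time.
- Algorithm SPA runs in $O(N^3)$ time, sorting included.

The difficulty lies in multicast, where moving one node can switch a whole chain of relays on or off. The only proof we are aware of is the original one, which deals with this twice. For enhanced sweep, it maintains a changing tree, repairs node states and powers in a nested loop, and bounds that loop by amortization [11, Appendix B]. For successive shrink, it uses a second procedure built on a vector of induced powers [11, Appendix C].

We prove all three parts by one argument, which rests on two observations.

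- Both operations cut some links and attach the detached nodes to a single parent. One identity gives the power of the resulting tree. In enhanced sweep the parent is fixed and the cut varies. In successive shrink the cut is fixed and the parent varies.
- In both cases, the link sets in the identity can be generated by adding one link at a time. One traversal then evaluates them all, in constant time per set.

Two ideas are retained from [11]: processing the power levels of a sweep from the highest down, and spending linear time on each of the $N-1$ children in successive shrink. The tools are standard. Traversing a tree of versions while undoing updates is folklore (see [5] for version trees), and Section 5.1 uses the bottleneck value of a path [9]. Our contribution is the common reduction to these tools. No cited result is used in the proofs.

Section 2 fixes notation and Section 3 defines the algorithms. Section 4 establishes the two observations, and Section 5 derives the time bounds. Section 6 concludes.

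## 2 Preliminaries

Let $V$ be a set of $N$ nodes, $s\in V$ the source, and $D\subseteq V\setminus\{s\}$ the set of destinations. Broadcast is the case $D=V\setminus\{s\}$. Every ordered pair $(u,v)$ of distinct nodes is a link, with tail $u$, head $v$ and power $p_{uv}\ge 0$. Power levels are *sorted* if, for every $u$, the other nodes are listed in nondecreasing order of $p_{uv}$. Arithmetic operations and comparisons take unit time.

The power of a link set $Y$ is

$$w(Y)=\sum_{u\in V}\ \max\{p_{uv}:(u,v)\in Y\},$$

where the maximum of the empty set is zero throughout the paper.

A *tree* is an arborescence that is rooted at $s$ and spans $V$. We identify a tree $T$ with its link set and write $T(v)$ for the parent of $v$. A *forest* is a subset of a tree. Node $v$ *reaches* a node set $Z$ in a forest $F$ if $F$ contains a directed path, possibly of length zero, from $v$ to a node of $Z$. Put

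$$L(F,Z)=\{(u,v)\in F: v \text{ reaches } Z \text{ in } F\}.$$

The active links of $T$ are those in $L(T,D)$, that is, the links on the paths from $s$ to the destinations. The total power of $T$ is

$$c_T=w(L(T,D)).$$

A pass from the leaves upward computes $L(F,Z)$ in $O(N)$ time. Hence $c_T$ can also be computed in $O(N)$ time.

## 3 Enhanced Sweep, Successive Shrink and SPA

We recall the definitions from [11]. Each operation generates trial trees, called *moves*, from a given tree $T$. A best move is one of least total power, and it is accepted only if it improves on $T$.

*Enhanced sweep.* Choose a node $i$ and a power level $p_{ij}$. Every node $k$ that is not on the path from $s$ to $i$ and satisfies $p_{ik}\le p_{ij}$ becomes a child of $i$.

*Successive shrink.* Choose a node $i$. Starting from $T$, reassign the children $k$ of $i$ one at a time, in nonincreasing order of $p_{ik}$. The candidate parents of $k$ are the nodes other than $i$ that lie outside the subtree of $k$ in the current tree. Among them, choose one that minimizes the total power for the destination set $D\cup\{k\}$. Every tree obtained in this way is a move. The process ends early if there is no candidate, which can happen only for $i=s$.

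**Remark 1.** The chosen parent also minimizes the total power for $D$. If the subtree of $k$ contains a destination, adding $k$ to $D$ changes nothing. Otherwise all candidates are tied for $D$, and adding $k$ is the tie-breaking rule of [11, Appendix C]. □

*Algorithm SPA.* In each iteration, compute a best move of each operation and replace $T$ by the better one. Stop when there is no improvement, or after $N$ iterations.

## 4 The Power of Trial Trees

### 4.1 Cutting and reattaching

**Proposition 1.** Let $F$ be obtained from a tree by deleting the links that enter a set $K\subseteq V\setminus\{s\}$, and let $n$ be a node reachable from $s$ in $F$. Then $T'=F\cup\{(n,v):v\in K\}$ is a tree. If $k\in K$ maximizes $p_{nk}$ over $K$ and reaches $Z\subseteq V$ in $F$, then

$$w(L(T',Z))=w\big(L(F,Z\cup\{n\})\cup\{(n,k)\}\big). \tag{1}$$

**Proof.** The components of $F$ are rooted at $s$ and at the nodes of $K$. Node $n$ lies in the component of $s$, so $T'$ is a tree.

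A path to $Z$ in $T'$ either stays in $F$ or first leaves $F$ at $n$. Conversely, a path to $n$ in $F$ extends through $(n,k)$ to a path to $Z$ in $T'$. Hence the links of $L(T',Z)$ that belong to $F$ are exactly those of $L(F,Z\cup\{n\})$. The remaining links of $L(T',Z)$ all have tail $n$, and $(n,k)$ is one of largest power among them. Dropping the others does not change $w$. □

### 4.2 Adding one link at a time

Call a sequence of link sets $Y_0=\emptyset,Y_1,\dots,Y_q$ *incremental* if each $Y_t$ with $t\ge1$ is specified by an index $a(t)<t$ and a link $e_t$ such that $Y_t=Y_{a(t)}\cup\{e_t\}$. The link $e_t$ may already belong to $Y_{a(t)}$.

**Proposition 2.** The powers of all sets in an incremental sequence can be computed in $O(N+q)$ time.

**Proof.** Regard $a(t)$ as the parent of $t$, and traverse the indices depth first from $0$. Keep the $N$ maxima in the definition of $w$, together with their sum. Initially all are zero. On entering $t$, where $e_t=(u,v)$, raise the maximum at $u$ to $p_{uv}$ if it is smaller, and update the sum. The sum is now $w(Y_t)$. On leaving $t$, restore these two numbers. Each index takes constant time. □

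## 5 Time Complexity

### 5.1 Enhanced sweep

**Proposition 3.** Given sorted power levels, the total powers of all moves of enhanced sweep at one node can be computed in $O(N)$ time. A best move over all nodes can thus be found in $O(N^2)$ time.

**Proof.** Fix $i$. Let $k_1,\dots,k_m$ be the nodes not on the path from $s$ to $i$, in nondecreasing order of $p_{ik}$. For $0\le r\le m$, let $F_r$ be $T$ without the links entering $k_1,\dots,k_r$. Let $T_r$ be the tree obtained from $F_r$ by attaching these nodes to $i$. Apart from $T_0=T$, the moves at $i$ are the trees $T_r$ with $r=m$ or $p_{ik_r}<p_{ik_{r+1}}$. It suffices to compute $c_{T_r}$ for all $r$.

Give $k_r$ the rank $\rho(k_r)=r$, and give all nodes on the path from $s$ to $i$ the rank $m+1$. The *width* of a path is the least rank of its nodes. Let $b(v)$ be the largest width of a path in $T$ from $v$ to $D\cup\{i\}$, or zero if there is no such path. One pass from the leaves upward computes these values:

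$$b(v)=\begin{cases}\rho(v) & \text{if } v\in D\cup\{i\},\\[2pt] \min\big\{\rho(v),\ \max_{x:\,T(x)=v} b(x)\big\} & \text{otherwise.}\end{cases}$$

A link of $T$ lies in $F_r$ exactly when its head has rank greater than $r$. Therefore

$$L_r:=L(F_r,D\cup\{i\})=\{(u,v)\in T: b(v)>r\}. \tag{2}$$

For the same reason, $k_r$ reaches $D$ in $F_r$ exactly when $b(k_r)=r$. Here we use that $i$ is not a descendant of $k_r$ and that no other node has rank $r$. It follows that, for $r\ge1$,

$$c_{T_r}=\begin{cases} w\big(L_r\cup\{(i,k_r)\}\big) & \text{if } b(k_r)=r,\\[2pt] c_{T_{r-1}} & \text{otherwise.}\end{cases} \tag{3}$$

The first case is (1) with $n=i$, $K=\{k_1,\dots,k_r\}$ and $Z=D$. In the second case, the subtree of $k_r$ in $T_r$ contains no destination. The trees $T_r$ and $T_{r-1}$ differ at most in the parent of $k_r$, so they have the same active links.

Bucket sort the links $(u,v)$ of $T$ by decreasing $b(v)\in\{0,\dots,m+1\}$. By (2), each $L_r$ is a prefix of this list, and its length is given by the bucket sizes. The prefixes, followed by the sets $L_r\cup\{(i,k_r)\}$, form an incremental sequence of at most $2N$ sets. Proposition 2 and (3) now give all $c_{T_r}$ in $O(N)$ time.

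To find a best move, do this for every $i$, record the best pair $(i,r)$ that represents a move, and construct its tree at the end. □

### 5.2 Successive shrink

**Proposition 4.** A best move of successive shrink can be found in $O(N^2)$ time, whether or not power levels are sorted.

**Proof.** Consider the reassignment of a child $k$ of $i$. Let $F$ be the current tree without the link $(i,k)$, and put $Z=D\cup\{k\}$. The candidate parents are the nodes $n\ne i$ reachable from $s$ in $F$. By (1) with $K=\{k\}$, we must minimize

$$w\big(X_n\cup\{(n,k)\}\big),\qquad\text{where } X_n=L(F,Z\cup\{n\}).$$

The set $X_n$ consists of $L(F,Z)$ and the path from $s$ to $n$. Thus $X_s=L(F,Z)$, and $X_n=X_u\cup\{(u,n)\}$ when $u$ is the parent of $n$. Build $X_s$ link by link, then the other sets $X_n$ from $s$ downward, and finally the sets $X_n\cup\{(n,k)\}$. This is an incremental sequence of at most $3N$ sets, so Proposition 2 finds the new parent in $O(N)$ time. Selecting $k$, computing the total power of the new tree, and saving that tree if it is the best so far also take $O(N)$ time.

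Node $i$ gains no children while it is being shrunk. Summed over all $i$, there are therefore at most $N-1$ reassignments, one for each link of $T$. Restarting from $T$ at each $i$ takes $O(N^2)$ time in all. □

**Remark 2.** Figure 8 of [11] compares only the last tree generated at each node, whereas the text and Figure 12 compare all of them. The proof above evaluates every tree, so it covers both versions. □

### 5.3 Successive power adjustment

**Corollary 5.** Algorithm SPA runs in $O(N^3)$ time for broadcast and multicast.

**Proof.** Sort the power levels once, in $O(N^2\log N)$ time. There are at most $N$ iterations, and each takes $O(N^2)$ time by Propositions 3 and 4. □

## 6 Conclusions

The time bounds of [11] for enhanced sweep, successive shrink and SPA all follow from identity (1) and the traversal in Proposition 2. What is specific to each operation is the order in which links are added: by decreasing bottleneck value for enhanced sweep, and from the source downward for successive shrink. The argument uses no geometric property of the link powers and needs no separate treatment of broadcast.
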